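# On the gap left by p-disjunctive cuts in block-separable MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract**
A $p$-disjunctive cut deletes an open polyhedron, given by $p$ inequalities, from the resource space of one block of a block-separable problem. With $m$ global constraints, $p=1$ yields the Lagrangian bound and $p=m+1$ is exact. This paper studies the values in between, for feasible problems with compact blocks of nonconvexity at most one. If all cuts that are valid for a whole block are added, the worst-case gap is $m/\sqrt p$ for $p\le m/2$, up to factors logarithmic in $m$. The upper bound follows from a new theorem of Shapley–Folkman type and does not depend on the number of blocks. If a cut may also delete single connected components of its intersection with the current outer approximation, the worst-case gap is exactly $\lfloor m/p\rfloor$ for every $p\le m$.

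**Keywords** Decomposition method · Disjunctive cuts · Duality gap · Shapley–Folkman lemma · Mixed-integer nonlinear programming

## 1 Introduction

Many mixed-integer nonlinear programming (MINLP) models consist of blocks that interact only through $m$ linear global constraints. Following Bodur et al. (2016), Muts et al. (2021) describe each block by its cost and its use of the $m$ resources. They refine an outer approximation of this description by *$p$-disjunctive cuts*, each of which replaces a polyhedral cell by $p$ cells.

Their outer approximation algorithm uses the two ends of this family: linear cuts, and cone cuts with up to $m+1$ terms. Linear cuts leave the duality gap. Cone cuts close it, but produce master problems that are reported to be hard as soon as $m>1$. We ask how much of the gap can be closed by cuts with an intermediate number of terms.

### 1.1 Duality gaps and stronger relaxations

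#### 1.1.1 Shapley–Folkman bounds

Aubin and Ekeland (1976) used the Shapley–Folkman lemma (Starr 1969) to bound the duality gap independently of the number of blocks. The sharp bound is the sum of the $m$ largest nonconvexities of the blocks (Udell and Boyd 2016). It has been refined through finer measures of nonconvexity (Bi and Tang 2020), approximate representations (Kerdreux et al. 2017) and smoothness (Dey and Xu 2026). These results concern the convex relaxation, that is, $p=1$.

#### 1.1.2 Nonconvex relaxations

Zhang and Jiang (2026) close the gap of dual decomposition by nonlinear prices, and Müller et al. (2019) strengthen MINLP bounds by several aggregated constraints. The $k$-disjunctive cuts of Jörg (2007) are linear inequalities derived from a disjunction, whereas here the disjunction itself stays in the master problem.

The closest geometric result we know is due to Bárány and Karasev (2012). They show that a compact set in $\mathbb R^d$ with convex $k$-dimensional projections has Carathéodory number at most $d+1-k$. Proposition 2 below gives an additive saving of the same kind. We are not aware of an earlier estimate of the gap in terms of $p$.

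### 1.2 Investigating the strength of cuts with p terms

Let $\Gamma(m,p)$ be the supremum of the gap after all valid $p$-disjunctive cuts have been added, over feasible problems with compact blocks of nonconvexity at most one. The classical result is $\Gamma(m,1)=m$. For $1\le p\le m$ we prove the following.

1. $\Gamma(m,p)\ge (m-p+1)/\big(100\sqrt{p\ln 2p}\big)$, already for mixed-integer linear blocks.
2. $\Gamma(m,p)\le c_0(m+1)\ln^2(m+1)/\sqrt p$, with an absolute constant $c_0$.
3. If cuts may be applied to single connected components, the worst-case gap is exactly $\lfloor m/p\rfloor$.

Section 2 defines the relaxation and characterizes it by sections of the blocks. The three results are proved in Sects. 3, 4 and 5. Section 6 lists what remains open.

## 2 Problem formulation and reformulations

Write $[m]=\{1,\dots,m\}$, and let $M_1,M_2$ partition $[m]$. We consider a feasible problem

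$$\min\sum_{k\in K}A_{k0}x_k\quad s.t.\quad \sum_{k\in K}A_{ki}x_k\le b_i,\ i\in M_1,\quad \sum_{k\in K}A_{ki}x_k=b_i,\ i\in M_2,\quad x_k\in X_k,\tag{1}$$

where $K$ is finite, the sets $X_k$ are compact, and $A_{k0},\dots,A_{km}$ are the rows of a matrix $A_k$. The Euclidean norm is denoted by $|\cdot|$.

### 2.1 Resource-constrained reformulation

Put $W_k:=A_kX_k\subset\mathbb R^{m+1}$ and $f(w):=\sum_k w_{k0}$. Let $H$ be the set of $w=(w_k)_{k\in K}$ whose totals $\sum_k w_{ki}$ satisfy the global constraints. The optimal value of (1) is

$$\nu^*=\min\{f(w):w\in H,\ w_k\in W_k,\ k\in K\}.\tag{2}$$

The *nonconvexity* of block $k$ is the largest extra cost of replacing a convex combination by a feasible point:

$$\rho_k:=\sup_{w\in\operatorname{conv}W_k}\ \inf\{v_0-w_0:\ v\in W_k,\ v_i\le w_i\ (i\in M_1),\ v_i=w_i\ (i\in M_2)\}\in[0,\infty].$$

Let $\rho[N]$ be the largest sum of at most $N$ of the numbers $\rho_k$. Suppose that $w\in H$, that $w_k\in\operatorname{conv}W_k$ for all $k$, and that $w_k\notin W_k$ for at most $N$ blocks. Replacing these blocks gives

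$$\nu^*\le f(w)+\rho[N].\tag{3}$$

### 2.2 The closure under p-disjunctive cuts

A $p$-disjunctive cut removes an open polyhedron

$$C=\{w:\ a_j^Tw<\beta_j,\ j\in[p]\}.\tag{4}$$

It is *valid* for a compact set $W$ if $C\cap W=\emptyset$. Let $\operatorname{cl}_p(W)$ be the set of points that no valid cut removes. This set is compact, and $W\subset\operatorname{cl}_p(W)\subset\operatorname{cl}_1(W)=\operatorname{conv}W$. The best bound available from such cuts is

$$\nu_p:=\min\{f(w):w\in H,\ w_k\in\operatorname{cl}_p(W_k),\ k\in K\}.\tag{5}$$

Validity is required for the whole block, as it holds for linear cuts and cone cuts. Cuts that only need to be valid in one cell would include spatial branching.

We define $\Gamma(m,p)$ as the supremum of $\nu^*-\nu_p$ over all problems (1) with $\rho_k\le1$ for every $k$. Appending zero coordinates commutes with $\operatorname{cl}_p$. Placing two problems side by side therefore shows

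$$\Gamma(m+m',p)\ge\Gamma(m,p)+\Gamma(m',p).\tag{6}$$

In particular, $\Gamma$ is nondecreasing in $m$.

**Proposition 1** *Let $W\subset\mathbb R^d$ be compact. Then $x\in\operatorname{cl}_p(W)$ if and only if $x\in\operatorname{conv}(W\cap(x+E))$ for every linear subspace $E$ of codimension at most $p-1$.*

*Proof* Let $x=0$. Suppose that a valid cut (4) removes $0$, so that all $\beta_j>0$. Take $E=\{w:a_1^Tw=\dots=a_p^Tw\}$. On $W\cap E$ we have $a_1^Tw\ge\min_j\beta_j$, hence $0\notin\operatorname{conv}(W\cap E)$.

Conversely, suppose that $0\notin\operatorname{conv}(W\cap E)$. Choose $a$ with $a^Tw>0$ on $W\cap E$, and vectors $u_1,\dots,u_p$ that span $E^\perp$ and sum to zero. The function $\max_j u_j^Tw$ vanishes on $E$ and is positive elsewhere. The open sets $\{w:a^Tw+t\max_j u_j^Tw>0\}$ increase with $t>0$ and cover $W$. By compactness, there are $t,\beta>0$ with $\max_j(a+tu_j)^Tw\ge\beta$ on $W$. The inequalities $(a+tu_j)^Tw<\beta$ define a valid cut that removes $0$. □

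Thus a cut with $p$ terms is as strong as a weighted-sum sub-problem in which $p-1$ linear combinations of the resources are held fixed.

**Proposition 2** *For $1\le p\le m+1$ we have $\nu^*-\nu_p\le\rho[m-p+1]$.*

*Proof* Let $\hat w$ solve (5). By Proposition 1, each $\hat w_k$ is a convex combination of finitely many points of $W_k$ that agree with $\hat w_k$ in coordinates $1,\dots,p-1$. Consider the LP master problem over these columns. The first $p-1$ global constraints hold automatically, so it needs only $m-p+1+|K|$ rows. In a basic optimal solution at most $m-p+1$ blocks use more than one column. Now apply (3). □

### 2.3 Instances with two cost levels

Let $Q_k\subset\mathbb R^n$ be compact convex sets containing $0$, and let $Z_k=-Z_k$ be compact subsets of $Q_k$. Write $w_k=(w_{k0},y_k)$ and take

$$W_k=(\{1\}\times Q_k)\cup(\{0\}\times Z_k),\qquad\text{with global constraints }\sum_k y_k=0.\tag{7}$$

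This problem is feasible and has $\rho_k\le1$. By Proposition 1, $\nu_p=0$ if each $Z_k$ meets every subspace of codimension at most $p-1$.

**Example 1** Take one block, with $Q_1=[-1,1]^p$ and $Z_1$ its boundary. Then $\nu_p=0$ and $\nu^*=1$. By (6), $\Gamma(m,p)\ge\lfloor m/p\rfloor$.

**Example 2** The bound $\lfloor m/p\rfloor$ is exceeded already for $m=3$ and $p=2$. Let $Q_1=[-3,3]^3$, and let $Z_1$ be the union of its edges. Let $Q_2$ be the ball of radius $4$ around $0$, and $Z_2=\{y\in Q_2:\max_i|y_i|\ge3.2\}$.

A plane through $0$ meets $Z_1$ in the vertices of its intersection with the cube. The orthogonal projection $\Pi$ onto the plane has trace $2$, so $\Pi_{ii}\ge2/3$ for some $i$. The point $4\Pi e_i/|\Pi e_i|$ has $i$-th coordinate at least $4\sqrt{2/3}>3.2$ and lies in $Z_2$. Hence $\nu_2=0$.

If $y_1=-y_2$, then $|y_1|\le4<3\sqrt2$ and $y_2\in[-3,3]^3$. So both blocks have cost one. Together with Proposition 2, this gives $\Gamma(3,2)=2$.

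## 3 A lower bound on the gap

We extend Example 2 to many blocks by random polytopes. The argument follows the method of Gluskin (1981), in which a union bound is taken over a net of linear maps. Gluskin et al. (2001) used this method to construct a convex body without nearly symmetric projections of large rank.

**Lemma 1** *Let $32\le q\le n$, and suppose that $L:=\lfloor q/(8\sqrt{n\ln n})\rfloor\ge1$. There are vectors $g_{ki}\in\{-1,1\}^n$, $k\in[L]$, $i\in[n^3]$, such that the seminorms $\sigma_k(y):=\max_i|g_{ki}^Ty|$ have the following property. For every $k$, every subspace of dimension $q$ contains a point $y$ with*

$$|y|\le1,\qquad \sigma_k(y)\ge L,\qquad \sigma_j(y)\le1\quad(j\ne k).$$

*Proof* Draw the vectors independently and uniformly, and put $\theta=\sqrt{10n\ln n}$. Fix $k$ and an orthogonal projection $\Pi$ of rank $q$, and condition on all $g_{jl}$ with $j\ne k$. Call $i$ *good* if

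$$g_{ki}^T\Pi g_{ki}\ge q/2\qquad\text{and}\qquad|g_{jl}^T\Pi g_{ki}|\le\theta\quad\text{for all }j\ne k,\ l\in[n^3].$$

The quadratic form has mean $q$ and variance at most $2q$. By Chebyshev's inequality, the first condition fails with probability at most $8/q\le1/4$. Since $|\Pi g_{jl}|\le\sqrt n$, Hoeffding's inequality shows that the second fails with probability at most $2n^4e^{-\theta^2/2n}=2/n\le1/4$. Hence there is no good index with probability at most $2^{-n^3}$.

By the usual volume estimate, the orthogonal projections of rank $q$ have a $1/n$-net in operator norm with at most $(3n)^{n^2}$ elements. Since $L(3n)^{n^2}2^{-n^3}<1$, we can fix the vectors so that a good index exists for every $k$ and every element of the net.

Now let $\Pi$ project onto an arbitrary subspace of dimension $q$, and let $i$ be good for $k$ and the nearest element of the net. Passing from that element to $\Pi$ changes each of the above products by at most $1$. Thus $y=\Pi g_{ki}/(\theta+1)$ satisfies $|y|\le1$ and $\sigma_j(y)\le1$ for $j\ne k$, and

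$$\sigma_k(y)\ge\frac{q/2-1}{\theta+1}\ge\frac{15q/32}{3.3\sqrt{n\ln n}}\ge L.\qquad\square$$

**Lemma 2** *For $n\ge\max\{p,2\}$ we have $\Gamma(n,p)\ge(n-p+1)/(16\sqrt{n\ln n})$.*

*Proof* Let $q=n-p+1$. If the right-hand side is at most $1$, use Example 1. Otherwise $n\ge q>16\sqrt{n\ln n}$, which implies $q\ge32$ and $L\ge q/(16\sqrt{n\ln n})$. With the seminorms of Lemma 1, use (7) with

$$Q_k=\{y\in[-1,1]^n:\sigma_j(y)\le1,\ j\ne k\},\qquad Z_k=\{y\in Q_k:\sigma_k(y)\ge L\},\qquad k\in[L].$$

Lemma 1 gives $\nu_p=0$. Every feasible solution satisfies $\sigma_k(y_k)\le\sum_{j\ne k}\sigma_k(y_j)\le L-1$. So no $y_k$ lies in $Z_k$, and $\nu^*=L$. □

**Theorem 1** *For $1\le p\le m$,*

$$\Gamma(m,p)\ge\frac{m-p+1}{100\sqrt{p\ln2p}}.$$

*Gaps of this size occur for mixed-integer linear programs of size polynomial in $m$.*

*Proof* For $m=1$ use Example 1, and for $2\le m<2p$ use Lemma 2 with $n=m$. For $m\ge2p$, (6) and Lemma 2 give

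$$\Gamma(m,p)\ge\Big\lfloor\frac m{2p}\Big\rfloor\Gamma(2p,p)\ge\frac m{4p}\cdot\frac{p}{16\sqrt{2p\ln2p}}\ge\frac m{100\sqrt{p\ln2p}}.$$

Each block used is a union of polynomially many polytopes with descriptions of polynomial size, and there are at most $m$ blocks. □

## 4 An upper bound on the gap

In this section $W_k\subset\mathbb R^d$, $k\in K$, are compact sets with $0\in\operatorname{cl}_p(W_k)$, and $Q_k:=\operatorname{conv}W_k$. We look for points $w_k\in Q_k$ with sum zero, nearly all of which lie in $W_k$.

The proof has three steps. We first choose a Euclidean norm in which nearly every $Q_k$ has a small section of codimension $p-1$. By Proposition 1, these blocks can be rounded to short feasible vectors. The rounding error is then absorbed by a few blocks.

### 4.1 Tools from convex geometry

Let $G$ be a standard Gaussian vector, $\gamma$ its law, and $\mathbb B$ the unit ball. For a compact convex set $P$, let $h_P$ be its support function and $\ell(P):=\mathbb E h_P(G)$. The functional $\ell$ is monotone and additive under Minkowski sums. If $0\in\operatorname{int}P$, then $P^\circ$ denotes the polar body and $\|\cdot\|_P=h_{P^\circ}$ the gauge. We use three known facts, in which $c$ is an absolute constant.

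**(F1)** If the uniform distribution on a convex body $U\subset\mathbb R^d$, $d\ge2$, has mean zero and identity covariance, then $\ell(U)\le c\,d\sqrt{\ln d}$ and $\mathbb E\|G\|_U\le c\sqrt{\ln d}$. See Bizeul (2026, Theorems 1.1 and 1.4), which builds on Bizeul and Klartag (2025). Symmetry of $U$ is not required.

**(F2)** If $P$ is compact and convex, $0\in P$, and $r\ge1$ is an integer, then some subspace $E$ of codimension at most $r$ satisfies $P\cap E\subset c\,r^{-1/2}\ell(P)\,\mathbb B$. This is the theorem of Pajor and Tomczak-Jaegermann (1986), applied to $P-P$.

**(F3)** If $\Theta$ is a convex body with $\gamma(\Theta)\ge1/2$, then every finite family of vectors of norm at most $1/5$ has a signed sum in $\Theta$ (Banaszczyk 1998).

The next lemma is a known consequence of (F3), cf. Bansal et al. (2019). We include the halving argument of Lovász et al. (1986) to fix the constant.

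**Lemma 3** *Let $\Theta=-\Theta$ be a convex body with $\gamma(\Theta)\ge1/2$. Let $Z_k$ be finitely many compact sets of diameter at most $3$, and let $x_k\in\operatorname{conv}Z_k$. Then there are $z_k\in Z_k$ with $\sum_k(z_k-x_k)\in15\Theta$.*

*Proof* By approximation and compactness, we may assume that each $x_k$ is the average of a list of $2^N$ points of $Z_k$. Split each list into pairs and apply (F3) to the differences of all pairs, divided by $15$. Keep one point of each pair according to its sign. This halves the lists and changes the sum of their averages by an element of $2^{-N}15\Theta$. Repeat until each list has one point. □

### 4.2 Choosing a norm

Assume $3\le p\le d$. Fix $\eta>0$ and let $O$ be the ball of radius $\eta$ around $0$ in the original coordinates. It serves as a slack that is removed at the end.

The norm and a system of weights on the blocks are chosen together, each depending on the other. Related weightings are used to sparsify sums of norms (Jambulapati et al. 2023) and to select stable committees (Jiang et al. 2020).

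**Lemma 4** *After a linear change of coordinates, there are weights $\lambda_k\in[0,1]$ such that the sets*

$$P_k:=Q_k\cap\mathbb B,\qquad B:=O+\sum_k\lambda_kP_k,\qquad\Omega:=B\cap(-B)$$

*have the following properties.*

(a) *If $\lambda_k<1$, then $Q_k\cap E_k\subset\mathbb B$ for some subspace $E_k$ of codimension at most $p-1$.*

(b) *$\gamma(\Omega/240)\ge4/5$.*

(c) *$\sum_k\lambda_k\le s:=\lceil c_1d\ln d/\sqrt p\,\rceil$, where $c_1$ is an absolute constant.*

*Proof* For a positive definite matrix $S$, put $|x|_S=(x^TSx)^{1/2}$ and

$$r_k(S)=\inf_{\operatorname{codim}E\le p-1}\ \max_{x\in Q_k\cap E}|x|_S,\qquad\lambda_k(S)=\min\{1,\max\{0,2r_k(S)-1\}\},$$

$$P_k(S)=\{x\in Q_k:|x|_S\le1\},\qquad B(S)=O+\sum_k\lambda_k(S)P_k(S).$$

If $t^{-2}S\preceq S'\preceq t^2S$, then $r_k$ and $P_k$ change by a factor of at most $t$. Hence $B(S)$ is continuous in $S$, and so is the covariance matrix $\Sigma(S)$ of the uniform distribution on $B(S)^\circ$.

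Since $O\subset B(S)\subset O+\sum_kQ_k$, the eigenvalues of $\Sigma(S)$ lie in a compact interval $J\subset(0,\infty)$ that does not depend on $S$. Put $\alpha=2400\,c\,d\sqrt{\ln d}$. The symmetric matrices with spectrum in $\alpha^2J$ form a compact convex set, which $\alpha^2\Sigma$ maps into itself. Brouwer's theorem gives $S=\alpha^2\Sigma(S)$.

Take $\lambda_k=\lambda_k(S)$ and apply the map $x\mapsto S^{1/2}x$ to all sets, including $O$. Then (a) holds, because $\lambda_k<1$ means $r_k(S)<1$.

In the new coordinates $B^\circ$ has covariance $\alpha^{-2}\mathrm{Id}$. Let $u$ be its centroid. Then (F1) applies to $U=\alpha(B^\circ-u)$, and

$$\mathbb E\|G\|_B=\ell(B^\circ)=\ell(U)/\alpha\le1/2400.$$

Markov's inequality for $G$ and for $-G$ gives (b).

For $x\in B\cap u^\perp$ and $y\in U$ we have $x^Ty\le\alpha$. Hence $h_{B\cap u^\perp}\le\alpha\|\cdot\|_U$, and (F1) yields

$$\sum_k\lambda_k\,\ell(P_k\cap u^\perp)\le\ell(B\cap u^\perp)\le2400\,c^2d\ln d.\tag{8}$$

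Suppose that $\lambda_k>0$, so that $r_k(S)>1/2$. Then every subspace of codimension at most $p-1$ contains a point of $Q_k$ of norm greater than $1/2$. By scaling, it contains a point of $P_k$ of norm $1/2$. Applying (F2) to $P_k\cap u^\perp$ with $r=p-2$ gives $\ell(P_k\cap u^\perp)\ge\sqrt{p-2}/(2c)$. Together with (8), this proves (c). □

### 4.3 Absorbing the rounding error

We keep the coordinates and notation of Lemma 4. The first step is to reserve a few blocks that can absorb small errors outside a subspace of low dimension. It uses Maurey's sampling argument.

**Lemma 5** *There are a set $I_0\subset K$ containing all $k$ with $\lambda_k=1$, a subspace $V$, and a point $y_0\in4s\Omega$, such that $|I_0|\le3s$, $\dim V\le72s$ and*

$$y_0+d^{-1}(V^\perp\cap\mathbb B)\subset B_0:=O+\sum_{k\in I_0}P_k.$$

*Proof* Put each $k$ into $I_0$ independently with probability $\lambda_k$. Write a given $x\in B$ as $o+\sum_k\lambda_kq_k$, with $o\in O$ and $q_k\in P_k$. The point $o+\sum_{k\in I_0}q_k\in B_0$ has expected squared distance at most $s$ from $x$. By Fubini's theorem and Markov's inequality, some outcome satisfies

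$$|I_0|\le3s,\qquad\mathbb E_G\big[\mathbf 1_{G\in B}\operatorname{dist}(G,B_0)^2\big]\le3s.$$

For this outcome, $\operatorname{dist}(G,B_0)\le\sqrt{12s}$ with probability at least $4/5-1/4>1/2$.

By John's theorem, $y_0+F\subset B_0\subset y_0+dF$ for a point $y_0$ and an ellipsoid $F$ centred at $0$. Let $V$ be spanned by the semi-axes of $F$ that are shorter than $1/d$. This gives the stated inclusion.

Let $\Pi$ be the orthogonal projection onto $V$. The set $\Pi B_0$ contains $0$ and has diameter at most $2$. Hence $|\Pi G|\le2+\sqrt{12s}\le6\sqrt s$ with probability above $1/2$. Since $|\Pi G|^2$ has mean $\dim V$ and variance $2\dim V$, Chebyshev's inequality excludes $\dim V>72s$.

Finally, $O\subset\Omega$. Also $\mathbb B\subset\Omega$, since otherwise the symmetric body $\Omega$ would lie in a slab of half-width $1$, contrary to Lemma 4(b). Thus $y_0\in B_0\subset(1+3s)\Omega\subset4s\Omega$. □

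We now round all other blocks. The set $R(I)$ in the next lemma contains the corrections that become available when the blocks in $I$ may leave $W_k$.

**Lemma 6** *Put $v_k=0$ for $k\in I_0$. There are $v_k\in W_k\cap\mathbb B$, $k\notin I_0$, with $\sum_kv_k\in\Omega/16$, such that the sets*

$$R(I):=O+\sum_{k\in I}(P_k-v_k)$$

*have the following properties for every $z\in\Omega/2$.*

(a) *$z\in R(I)+\Omega/8$ for some $I$ with $|I|\le s+15$.*

(b) *$z\in R(I)+4s(V^\perp\cap\mathbb B)$ for some $I$ with $|I|\le74s$.*

*Proof* Put $\Theta=\Omega/240$. For $k\notin I_0$, Lemma 4(a) and Proposition 1 give $0\in\operatorname{conv}(W_k\cap\mathbb B)$. Apply Lemma 3 in $\mathbb R^{2d}$ to the sets $\{(v,\lambda_kv):v\in W_k\cap\mathbb B\}$ and the body $\Theta\times\Theta$, which has measure at least $16/25$. We obtain points $v_k$ such that both $\sum_kv_k$ and $\sum_k\lambda_kv_k$ lie in $\Omega/16$.

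For $z\in\Omega/2$ it follows that $z+\sum_k\lambda_kv_k\in B$. Therefore

$$z=o+\sum_k\lambda_kq_k,\qquad o\in O,\quad q_k\in P_k-v_k,\quad|q_k|\le2.$$

For (a), apply Lemma 3 in $\mathbb R^{d+1}$ to the sets $\{0,(q_k,1)\}$, the points $\lambda_k(q_k,1)$ and the body $\Theta\times[-1,1]$, whose measure exceeds $0.54$. This selects a set $I$ with $|I|\le s+15$ and $\sum_k\lambda_kq_k-\sum_{k\in I}q_k\in\Omega/16$.

For (b), let $\tau$ be a vertex of the polytope

$$\Big\{\tau\in[0,1]^K:\ \sum_k\tau_k=\sum_k\lambda_k,\quad\sum_k(\lambda_k-\tau_k)q_k\in V^\perp\Big\}.$$

At most $72s+1$ coordinates of $\tau$ are fractional, and at most $s$ are equal to one. So its support $I$ has at most $74s$ elements. Each set $P_k-v_k$ is convex and contains $0$, hence $o+\sum_k\tau_kq_k\in R(I)$. The remainder $\sum_k(\lambda_k-\tau_k)q_k$ lies in $V^\perp$ and has norm at most $4s$. □

Combining these lemmas gives the main result.

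**Theorem 2** *There is an absolute constant $c_0$ with the following property. Let $d\ge2$ and $1\le p\le d$, let $W_k\subset\mathbb R^d$ be finitely many compact sets, and let $x_k\in\operatorname{cl}_p(W_k)$. Then there are $w_k\in\operatorname{conv}W_k$ with $\sum_kw_k=\sum_kx_k$, such that $w_k\notin W_k$ for at most*

$$N:=\big\lfloor c_0\,d\ln^2d/\sqrt p\big\rfloor$$

*indices $k$. In particular, with $d=m+1$, problem (1) satisfies $\nu^*-\nu_p\le\rho[N]$.*

*Proof* Translate the sets so that all $x_k=0$. For $p\le2$ the Shapley–Folkman lemma gives at most $d$ exceptions, which suffices. Let $p\ge3$, fix $\eta>0$, and apply Lemmas 4–6. Put $\varepsilon=1/(64s)$, and let $T$ be the least integer with $4^T\ge256s^2d$. Then $T=O(\ln d)$ and

$$z:=-\sum_kv_k-\varepsilon y_0\in\Omega/8.$$

Start with $z_1=4z\in\Omega/2$. For $t=1,\dots,T-1$, Lemma 6(a) gives $z_t=\xi_t+z_{t+1}/4$, with $\xi_t\in R(I_t)$ and $z_{t+1}\in\Omega/2$. Lemma 6(b) gives $z_T=\xi_T+\zeta$, with $\xi_T\in R(I_T)$, $\zeta\in V^\perp$ and $|\zeta|\le4s$. Hence

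$$-\sum_kv_k=\sum_{t=1}^T4^{-t}\xi_t+\varepsilon\big(y_0+\varepsilon^{-1}4^{-T}\zeta\big).\tag{9}$$

Since $\varepsilon^{-1}4^{-T}|\zeta|\le1/d$, the last bracket lies in $B_0=R(I_0)$ by Lemma 5.

Let $I=I_0\cup\dots\cup I_T$. Then $|I|\le77s+T(s+15)\le N$ for a suitable $c_0$. The set $R(I)$ is convex and contains $0$ and every $R(I_t)$. The coefficients in (9) sum to less than one, so $-\sum_kv_k\in R(I)$. This means that

$$0\in O+\sum_{k\in I}Q_k+\sum_{k\notin I}W_k.$$

Return to the original coordinates and let $\eta\to0$. Some set $I$ occurs for arbitrarily small $\eta$, and compactness gives the first claim. For the second, apply it to an optimal solution of (5). Both $f$ and membership in $H$ depend only on $\sum_kw_k$, so (3) applies. □

## 5 Cuts applied to connected components

A polyhedron can be invalid because it meets $W_k$ far from the point that is to be cut off. We now allow it to be used locally, provided that the current outer approximation already separates the two regions.

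### 5.1 Component cuts

Let $D\supset W$ be compact and let $C$ be as in (4). A *component cut* replaces $D$ by $D\setminus U$, where $U$ is an open and closed subset of the space $C\cap D$ and $U\cap W=\emptyset$. The result is again compact. If $D$ is a finite union of polyhedral cells, the cut removes $C$ from some cells and leaves the others intact. So the master problem has the same form as before.

Start from any polytope containing $W$, and call a set *reachable* if finitely many component cuts with $p$ terms produce it. Let $\widetilde W$ be the intersection of all reachable sets. Every valid cut is a component cut, so $W\subset\widetilde W\subset\operatorname{cl}_p(W)$. Define

$$\tilde\nu_p:=\min\{f(w):w\in H,\ w_k\in\widetilde W_k,\ k\in K\}.\tag{10}$$

### 5.2 The exact worst-case gap

Our argument is a real counterpart of the product theorem of Słodkowski (1986) for sets with a local maximum property in complex analysis. Call a symmetric matrix $X$ a *test matrix* of a set $D$ at $x\in D$ if, for some vector $a$,

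$$a^T(w-x)+\tfrac12(w-x)^TX(w-x)\ge-o(|w-x|^2)\qquad\text{as }w\to x,\ w\in D.\tag{11}$$

**Lemma 7** *Every test matrix of $\widetilde W$ at a point $x\in\widetilde W\setminus W$ has at least $p$ nonnegative eigenvalues.*

*Proof* Let $x=0$. If the claim fails, $X$ is negative definite on a subspace $E$ of codimension at most $p-1$. By (11), there is a closed ball $\Delta$ around $0$, disjoint from $W$, such that $a^Tw>0$ on $\widetilde W\cap\partial\Delta\cap E$. Apply Proposition 1 to the compact set $\widetilde W\cap\partial\Delta$. It gives a polyhedron (4) that contains $0$ and misses this set. After halving the numbers $\beta_j$, its closure $\overline C$ misses the set as well.

Reachable sets are closed under finite intersections, because a component cut for $D$ restricts to one for every compact set between $W$ and $D$. By compactness, some reachable set $D$ misses $\overline C\cap\partial\Delta$. Then $U=C\cap D\cap\Delta$ is open and closed in $C\cap D$, misses $W$ and contains $0$. This contradicts $0\in\widetilde W$. □

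To pass from one block to all blocks, we use the theorem on sums (Crandall et al. 1992, Theorem 3.2), in the case where all summand functions are zero.

**(F4)** Let $D_k$ be finitely many compact sets. Suppose that a $C^2$ function attains its minimum over $\prod_kD_k$ at $\bar w$, where its Hessian is $Y$. For every $\varepsilon>0$ there are symmetric matrices $Y_k$ with $\operatorname{diag}(Y_k)\preceq Y+\varepsilon Y^2$, such that each $Y_k$ is a limit of test matrices of $D_k$ at points tending to $\bar w_k$.

**Theorem 3** *Let $1\le p\le m$. Problem (10) has an optimal solution with $w_k\notin W_k$ for at most $\lfloor m/p\rfloor$ blocks. Hence*

$$\nu^*-\tilde\nu_p\le\rho\big[\lfloor m/p\rfloor\big].$$

*Over the problems (1) with all $\rho_k\le1$, the largest value of $\nu^*-\tilde\nu_p$ is exactly $\lfloor m/p\rfloor$.*

*Proof* Let $\hat w$ solve (10), and let $\Lambda w:=(\sum_kw_{ki})_{i\in[m]}$. For $j=1,2,\dots$ let $w^j$ minimize

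$$\Phi_j(w):=f(w)+j\,|\Lambda(w-\hat w)|^2-|w|^2/j$$

over $\prod_k\widetilde W_k$. The Hessian is $Y=2j\Lambda^T\Lambda-(2/j)\mathrm{Id}$. Let $I=\{k:w_k^j\notin W_k\}$, and apply (F4) with $\varepsilon=1/4$.

The sets $W_k$ are closed and eigenvalues are continuous. By Lemma 7, each $Y_k$ with $k\in I$ is therefore positive semidefinite on a subspace $F_k$ of dimension $p$. Suppose that $p|I|>m$. Then there is $h\ne0$ with $\Lambda h=0$, $h_k\in F_k$ for $k\in I$, and $h_k=0$ otherwise. Since $Yh=-(2/j)h$, we get

$$0\le\sum_kh_k^TY_kh_k\le\Big(-\frac2j+\frac1{j^2}\Big)|h|^2<0,$$

a contradiction. Thus $|I|\le\lfloor m/p\rfloor$.

Pass to a subsequence along which $I$ is constant and $w^j\to w$. From $\Phi_j(w^j)\le f(\hat w)$ we obtain $\Lambda w=\Lambda\hat w$ and $f(w)\le f(\hat w)$. So $w$ solves (10), and $w_k\in W_k$ for $k\notin I$. The gap bound follows from (3).

For sharpness, take $\lfloor m/p\rfloor$ copies of Example 1 on disjoint sets of constraints, and let any remaining constraints be $0=0$. Then $\nu^*=\lfloor m/p\rfloor$. In each block, the cube $F=\{0\}\times[-1,1]^p$ lies in the starting polytope. We show that no component cut removes a point of $F$.

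Suppose that $F\subset D$ and $x\in U\cap F$. The $p$ inequalities $a_j^Th\le0$ have a nonzero solution $h$ in the $p$-dimensional span of $F$. The segment from $x$ in direction $h$ to the relative boundary of $F$ lies in $C\cap D$. It is connected, so it lies in $U$. But its endpoint belongs to $W_k$, a contradiction. Hence $0\in\widetilde W_k$ for all $k$, and $\tilde\nu_p=0$. □

In Example 2, valid cuts with two terms leave a gap of $2$. By Theorem 3, component cuts with two terms leave at most $1$.

## 6 Conclusions

For $p\le m/2$ and blocks of bounded nonconvexity, valid $p$-disjunctive cuts divide the worst-case Lagrangian gap by $\sqrt p$, up to logarithmic factors. The lower bound holds however many such cuts are generated. Applying the same polyhedra to connected components divides the worst-case gap by at least $p$, so two terms already halve it. These results describe the strength of the relaxations and do not bound the work needed to compute them.

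The estimates for valid cuts are not sharp in every range. Theorem 2 improves on Proposition 2 only when $p$ exceeds a constant multiple of $\ln^4m$. We do not know whether $\Gamma(m,p)=O(m/\sqrt p)$ holds without logarithms. The value of $\Gamma(m,2)$ for general $m$, and the order of $\Gamma(m,p)$ when $m-p$ is unbounded but much smaller than $m$, also remain open.
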